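\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Linear Programming Error Bound\\
for Random Walks in the Quarter-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Goseling, Boucherie and van Ommeren. It states that a
linear program gives an upper bound on the stationary mean of a non-negative
function of a nearest-neighbor random walk in the quarter-plane, in terms of a
second walk that differs from the first only along the unit directions. The
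existing proof consists of an induction over cumulative rewards, followed by
van Dijk's Markov reward theorem, which rests on the ergodic theorem. We
replace both by one inequality for the largest gap between the two stationary
means over a class of bounded functions. The proof is self-contained and
requires only that both walks have a stationary distribution. We treat the
program in its intended form: a quantifier, a sign and some indices in the 2014
preprint need correction, and an example shows that the first two corrections
cannot be avoided.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study a nearest-neighbor random walk $R$ on $S=\{0,1,\dots\}^2$ with
transition matrix $P$ and an unknown stationary distribution $\pi$. The
quantity to be bounded is $\FF=\sum_{n}\pi(n)F(n)$, where $F\geq0$. A second
walk $\bar R$, with transition matrix $\bar P$ and a known stationary
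distribution $\bar\pi$, serves as a reference. Goseling, Boucherie and van
Ommeren~\cite{GBO} constructed a linear program from $P$, $\bar P$, $\bar\pi$
and $F$. Their main result, \cite[Theorem~3]{GBO}, is that its optimal value is
at least $\FF$, provided that the two walks have the same diagonal transition
probabilities. The purpose of this paper is to give a simpler proof of that
result. The program as printed in~\cite{GBO} needs three corrections, which are
listed in Section~\ref{ssec:relation}.

The proof comes from two observations. First, the constraints of the program
describe a class of functions that is preserved by the map $h\mapsto F+Ph$, and
also by capping a function at a constant. Second, let $d(M)$ be the largest gap
between the means under $\pi$ and $\bar\pi$ of a function in this class with
values in $[0,M]$. Then $d(M)=o(M)$, whereas $d(M)$ would grow linearly if the
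bound failed.

The original proof belongs to the Markov reward approach of van Dijk and
Puterman~\cite{vDP}, surveyed in~\cite{vD}. It introduces the expected rewards
$F^t$ accumulated in $t$ steps, derives a recursion for their differences, the
\emph{bias terms}, and bounds these by induction on $t$. It then cites van
Dijk's error bound theorem~\cite[Result~9.3.5]{vD}. The proof of that theorem
compares the cumulative rewards of the two walks and identifies their long-run
averages by the ergodic theorem. The later work of which we are aware follows
the same route. This includes extensions to other reference
distributions~\cite{CBG}, to higher dimensions~\cite{BG18} and to quadratic
bounds on the bias terms~\cite{BG19}. In~\cite{BG18}, transient states are
accommodated by a separate extension of van Dijk's theorem.

The \emph{main contribution} here is a proof that needs no cumulative rewards,
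no induction on the bias terms, no error bound theorem and no ergodic theorem.
It consists of Lemma~\ref{lem:step} and the proof of Theorem~\ref{th:main}, and
it uses no outside result beyond dominated and monotone convergence for series.
Irreducibility, aperiodicity, uniqueness of $\pi$ and finiteness of $\FF$ play
no role. Lemma~\ref{lem:step} is the calculation behind the induction step
of~\cite{GBO}, carried out for an arbitrary function, and we claim no novelty
for it. What we have not found elsewhere is the argument with $d(M)$.

That argument has several relatives. Classes of functions that are preserved by
a one-step operator are standard in dynamic programming~\cite{Koole} and in
stochastic comparison~\cite{MS}. The quantity $d(M)$ is the dual form of a
Kantorovich (Wasserstein) distance for a capped, asymmetric path metric.
Comparing two stationary distributions in such a distance by applying one step
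of each chain is familiar from perturbation theory~\cite{RS,RSQ}, and capped
metrics are used there as well~\cite{JM}. Those results rely on a contraction
property. We assume none; its place is taken by the sublinear growth of $d$.

Section~\ref{sec:prelim} introduces the model and the linear program.
Section~\ref{sec:example} contains an example that explains the formulation.
The proof is in Section~\ref{sec:result}. In Section~\ref{sec:generalize} the
same argument yields lower bounds, comparison results and bounds for arbitrary
nearest-neighbor perturbations. Section~\ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We keep the notation of~\cite{GBO}. The state space $S$ is divided into the
axes $C_1=\{n: n_1>0=n_2\}$ and $C_2=\{n: n_2>0=n_1\}$, the origin
$C_3=\{(0,0)\}$ and the interior $C_4$. Write $k(n)=k$ if $n\in C_k$, and let
$e_1=(1,0)$ and $e_2=(0,1)$. For $n\in C_k$, the set of steps
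$N_k=\{u\in\{-1,0,1\}^2: n+u\in S\}$ and the index $k[i]=k(n+e_i)$ do not
depend on the choice of $n$.

From $n\in C_k$, the walk $R$ moves to $n+u$, $u\in N_k$, with probability
$p_{k,u}$, and $\bar R$ does so with probability $\bar p_{k,u}$. Put
$q_{k,u}=\bar p_{k,u}-p_{k,u}$. For a function $h$ and a probability
distribution $\mu$ on $S$, let
\[
Ph(n)=\sum_{u\in N_{k(n)}}p_{k(n),u}\,h(n+u),\qquad
\nabla_ih(n)=h(n+e_i)-h(n),\qquad
\mu h=\sum_{n\in S}\mu(n)h(n),
\]
and define $\bar Ph$ likewise. Inequalities between functions hold pointwise,
and $a\wedge b=\min\{a,b\}$.

Throughout, $\pi$ and $\bar\pi$ are any stationary probability distributions of
$R$ and $\bar R$. Thus, for bounded~$h$,
\begin{equation}\label{eq:stat}
\pi(Ph)=\pi h\qquad\text{and}\qquad\bar\pi(\bar Ph)=\bar\pi h.
\end{equation}
The function $F:S\to[0,\infty)$ is arbitrary, and $\FF=\pi F\in[0,\infty]$.
In~\cite{GBO} it is also assumed that $\bar\pi$ is a geometric product form and
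that $F$ is \emph{$C$-linear}, i.e., affine on each $C_k$. We need assumptions
of this kind only in Section~\ref{ssec:finite}.

\subsection{Problem statement}

The program has constants $c_{i,k,j,u}$ as parameters, with $i,j\in\{1,2\}$,
$k\in\{1,\dots,4\}$ and $u\in N_k$. We set $p_{k,u}$, $q_{k,u}$ and
$c_{i,k,j,u}$ to zero for $u\notin N_k$, and omit terms that carry such a
coefficient. With this convention, \cite[Assumption~1]{GBO} reads as follows.

\begin{assumption}\label{ass:c}
For all $i$, $k$ and $w\in\mathbb{Z}^2$,
\begin{equation}\label{eq:flow}
p_{k[i],w-e_i}-p_{k,w}=\sum_{j=1,2}\bigl(c_{i,k,j,w-e_j}-c_{i,k,j,w}\bigr).
\end{equation}
\end{assumption}

Any constants that satisfy Assumption~\ref{ass:c} may be used, and we regard
them as fixed. They always exist, by a flow argument as
in~\cite[Theorem~5.1]{BG18}. Indeed, the edges $\{u,u+e_j\}$ with $u\in N_k$
and $j=1,2$ form a connected graph that contains $N_k$ and $N_{k[i]}+e_i$. The
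left-hand side of~\eqref{eq:flow} is supported on these two sets and sums to
zero over $w$. Send that signed amount along a path from $0$ to each $w$, and
let $c_{i,k,j,u}$ be the net flow from $u$ to $u+e_j$.

The variables of the program are functions
$\bar F,G,A_1,A_2,B_1,B_2:S\to[0,\infty)$. We call a pair $E=(E_1,E_2)$ of real
functions on $S$ \emph{within bounds} if $-A_j\leq E_j\leq B_j$ for $j=1,2$.

\begin{problem}\label{pr:main}
Minimize $\bar\pi(\bar F+G)$ subject to
\begin{align}
\Bigl|\bar F(n)-F(n)+\sum_{j=1,2}\bigl(q_{k,e_j}E_j(n)-q_{k,-e_j}E_j(n-e_j)\bigr)\Bigr|
&\leq G(n),\label{eq:G}\\
\nabla_iF(n)+\sum_{j=1,2}\sum_{u\in N_k}
\max\{-c_{i,k,j,u}A_j(n+u),\ c_{i,k,j,u}B_j(n+u)\}&\leq B_i(n),\label{eq:B}\\
-\nabla_iF(n)+\sum_{j=1,2}\sum_{u\in N_k}
\max\{c_{i,k,j,u}A_j(n+u),\ -c_{i,k,j,u}B_j(n+u)\}&\leq A_i(n),\label{eq:A}
\end{align}
for all $n\in S$, with $k=k(n)$, for $i=1,2$, and for all $E$ within bounds.
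\end{problem}

The optimal value is understood as an infimum, equal to $\infty$ if there is no
feasible point.

\subsection{Relation to the original formulation}\label{ssec:relation}

Problem~\ref{pr:main} is \cite[Problem~3]{GBO} with the following corrections,
each of which is needed by the proof given there. Our numbering and these
remarks refer to the arXiv version only.
\begin{enumerate}
\item The functions $E_j$ are introduced in~\cite{GBO} as variables. The proof,
however, substitutes the bias terms at every time for them, so~\eqref{eq:G}
must hold for \emph{all} $E$ within bounds. The constraint appears in such a
worst-case form in~\cite[Section~5]{BG18}.
\item The term $q_{k,-e_j}E_j(n-e_j)$ is printed with a plus sign. The minus
sign comes from the identity $h(n-e_j)-h(n)=-\nabla_jh(n-e_j)$, which is
recorded for the bias terms in~\cite[Section~4.1]{GBO}.
\item The sums in~\eqref{eq:B} and~\eqref{eq:A} are printed with $A_i,B_i$ in
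place of $A_j,B_j$; the index is correct in~\cite[Problem~5]{GBO}.
In~\eqref{eq:A} two subscripts of $c$ are also transposed.
\end{enumerate}

\section{Motivating example}\label{sec:example}

This example shows that the theorem is false without either of the first two
corrections. It is not used in the proof.

Let $p_{k,e_i}=1/8$ for all $k$ and $i$, let $p_{k,-e_i}=1/4$ whenever
$-e_i\in N_k$, and give the remaining probability to $u=0$. Define $\bar R$ in
the same way, except that $\bar p_{k,-e_1}=3/8$ whenever $-e_1\in N_k$. By
detailed balance, $\pi$ and $\bar\pi$ are geometric product forms with
parameters $(1/2,1/2)$ and $(1/3,1/2)$. For $F(n)=\mathbf{1}_{n_1>0}$ we get
$\FF=1/2$ and $\bar\pi F=1/3$.

Assumption~\ref{ass:c} holds with $c_{i,k,i,u}=p_{k,u}$ for $u\neq0$,
$c_{i,k,i,0}=p_{k[i],0}$, and $c_{i,k,j,u}=0$ for $j\neq i$. For fixed $i$ and
$k=k(n)$ these non-negative constants sum to $1$ if $n_i>0$, and to $3/4$ if
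$n_i=0$. Hence $A_1=A_2=B_2=0$ and $B_1=4$ satisfy~\eqref{eq:B}
and~\eqref{eq:A}. Take $\bar F$ and $G$ to vanish where $n_1=0$. Then
\eqref{eq:G} reduces to
\[
\bigl|\bar F(n)-1-x/8\bigr|\leq G(n)\qquad\text{for all }x\in[0,4]\text{ and }n_1>0.
\]
The choice $\bar F=\frac54F$, $G=\frac14F$ is feasible and has objective value
$1/2$, which equals $\FF$.

If $E$ were a variable, then $E=0$, $\bar F=F$, $G=0$ would be feasible. If the
sign were a plus, then $\bar F=\frac34F$, $G=\frac14F$ would be feasible for
all $E$ within bounds. In both cases the objective value would be $1/3<\FF$.

\section{A direct proof of the error bound}\label{sec:result}

In this section we assume, as in~\cite[Theorem~3]{GBO}, that
\begin{equation}\label{eq:unit}
q_{k,u}=0\qquad\text{for }u\notin\{0,\pm e_1,\pm e_2\}.
\end{equation}
Section~\ref{ssec:step} translates the constraints into a statement about one
step of the two walks. Section~\ref{ssec:main} deduces the bound, which
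completes the proof. Section~\ref{ssec:finite} confirms that the corrected
problem still reduces to a finite linear program.

\subsection{Bounding one step}\label{ssec:step}

Fix a feasible point of Problem~\ref{pr:main}. Call $h:S\to\RR$
\emph{admissible} if $-A_i\leq\nabla_ih\leq B_i$ for $i=1,2$.

\begin{lemma}\label{lem:step}
If $h$ is admissible, then $F+Ph$ is admissible and
\begin{equation}\label{eq:step}
\bar F-G+\bar Ph\ \leq\ F+Ph\ \leq\ \bar F+G+\bar Ph.
\end{equation}
\end{lemma}

\begin{proof}
Let $n\in C_k$. Multiplying~\eqref{eq:flow} by $h(n+w)$ and summing over $w$
gives
\[
\nabla_i(Ph)(n)=\sum_{j=1,2}\sum_{u\in N_k}c_{i,k,j,u}\,\nabla_jh(n+u).
\]
Each $\nabla_jh(n+u)$ lies between $-A_j(n+u)$ and $B_j(n+u)$. So~\eqref{eq:B}
gives $\nabla_i(F+Ph)\leq B_i$, and~\eqref{eq:A} gives
$-\nabla_i(F+Ph)\leq A_i$. Next, by $\sum_uq_{k,u}=0$ and~\eqref{eq:unit},
\[
\bar Ph(n)-Ph(n)=\sum_{u\in N_k}q_{k,u}\bigl(h(n+u)-h(n)\bigr)
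=\sum_{j=1,2}\bigl(q_{k,e_j}\nabla_jh(n)-q_{k,-e_j}\nabla_jh(n-e_j)\bigr).
\]
Thus~\eqref{eq:step} is constraint~\eqref{eq:G} with $E_j=\nabla_jh$.
\end{proof}

\subsection{Main result: An error bound without cumulative rewards}\label{ssec:main}

By~\eqref{eq:step} and stationarity, replacing a bounded admissible $h$ by
$F+Ph$ raises the gap $\pi h-\bar\pi h$ by at least $\FF-\bar\pi(\bar F+G)$. If
the gap were bounded over all admissible functions, this amount could not be
positive. We do not know that the gap is bounded, or even defined, for
unbounded functions, so we cap the functions.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass:c} and~\eqref{eq:unit} hold. Then every
feasible point of Problem~\ref{pr:main} satisfies $\FF\leq\bar\pi(\bar F+G)$.
Hence $\FF\leq\FF^*$, where $\FF^*$ is the optimal value of
Problem~\ref{pr:main}.
\end{theorem}

\begin{proof}
We may assume that $U=\bar\pi(\bar F+G)$ is finite. For $M\geq0$ let
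\[
d(M)=\sup\{\pi h-\bar\pi h:\ h\text{ admissible},\ 0\leq h\leq M\}.
\]
The zero function is admissible, so $0\leq d(M)\leq M$.

Join each pair $m,n\in S$ by a path of unit steps in $S$, and let $\rho(m,n)$
be the sum of $A_i(x)+B_i(x)$ over its edges $\{x,x+e_i\}$. Every $h$ in the
supremum satisfies $h(n)-h(m)\leq\rho(m,n)\wedge M$. By dominated convergence,
\begin{equation}\label{eq:sublinear}
\frac{d(M)}{M}\leq\sum_{m,n\in S}\bar\pi(m)\pi(n)
\Bigl(\frac{\rho(m,n)}{M}\wedge1\Bigr)\longrightarrow0
\qquad\text{as }M\to\infty.
\end{equation}

Now fix $L>0$. For admissible $h$ with $0\leq h\leq M$, put
$g=(F+Ph)\wedge(M+L)$. Capping at a constant replaces each increment by a
number between that increment and $0$. Since $A_i,B_i\geq0$,
Lemma~\ref{lem:step} shows that $g$ is admissible. Also $0\leq g\leq M+L$. From
$Ph\leq M$ and~\eqref{eq:step} we get
\begin{equation}\label{eq:sandwich}
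(F\wedge L)+Ph\ \leq\ g\ \leq\ \bar F+G+\bar Ph.
\end{equation}
Average the left inequality under $\pi$ and the right one under $\bar\pi$.
By~\eqref{eq:stat},
\[
\pi g-\bar\pi g\ \geq\ \pi h-\bar\pi h+\pi(F\wedge L)-U.
\]
Taking the supremum over $h$ gives
\begin{equation}\label{eq:growth}
d(M+L)\ \geq\ d(M)+\pi(F\wedge L)-U\qquad\text{for all }M\geq0.
\end{equation}
If $\pi(F\wedge L)>U$, then $d$ grows at least linearly along $M=L,2L,\dots$,
contradicting~\eqref{eq:sublinear}. Hence $\pi(F\wedge L)\leq U$ for every $L$,
and monotone convergence gives $\FF\leq U$.
\end{proof}

\subsection{A finite linear program}\label{ssec:finite}

The next statement is~\cite[Theorem~4]{GBO} for the corrected problem. The
argument is the one used there.

\begin{proposition}\label{prop:finite}
Let $F$ be $C$-linear and let $\bar\pi$ have finite first moments. If the six
variables are restricted to be $C$-linear, then Problem~\ref{pr:main} is a
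linear program with finitely many variables and constraints.
\end{proposition}

\begin{proof}
Constraint~\eqref{eq:G} involves at most four values of $E$, and it suffices to
impose it at the endpoints of their ranges. Each maximum in~\eqref{eq:B}
and~\eqref{eq:A} is decided by the sign of $c_{i,k,j,u}$. On each $C_k$ we
therefore have finitely many linear inequalities in function values at the
points $n+u$, $u\in N_k$; these include non-negativity of the variables.
Consider the nine sets $I\times J$ with $I,J\in\{\{0\},\{1\},\{2,3,\dots\}\}$.
On each of them $k(n+u)$ is constant for every $u\in N_{k(n)}$, so each
inequality says that an affine function of $n$ is non-negative. This holds if
and only if its value at the corner of the set and its slopes in the unbounded
directions are non-negative. These conditions and the objective are linear in
the finitely many coefficients of the variables.
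\end{proof}

\section{Generalization and variations}\label{sec:generalize}

We now recover the variants in~\cite[Section~5]{GBO}, with the corresponding
corrections. Assumption~\ref{ass:c} remains in force.

\subsection{Lower bounds}

\begin{corollary}\label{cor:lower}
Suppose that~\eqref{eq:unit} holds. Then every feasible point of
Problem~\ref{pr:main} with $\bar\pi G<\infty$ satisfies
$\FF\geq\bar\pi(\bar F-G)$.
\end{corollary}

\begin{proof}
We may assume that $\FF<\infty$. Define $\tilde d(M)$ like $d(M)$, with $\pi$
and $\bar\pi$ exchanged, so that $\tilde d(M)=o(M)$ as in~\eqref{eq:sublinear}.
By $\bar Ph\leq M$ and the left half of~\eqref{eq:step}, the same function $g$
satisfies
\[
\bigl((\bar F-G)\wedge L\bigr)+\bar Ph\ \leq\ g\ \leq\ F+Ph.
\]
Averaging gives
$\tilde d(M+L)\geq\tilde d(M)+\bar\pi((\bar F-G)\wedge L)-\FF$, and hence
$\bar\pi((\bar F-G)\wedge L)\leq\FF$. Let $L\to\infty$. Monotone convergence
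applies because $-G$ is an integrable lower bound.
\end{proof}

\subsection{Comparison result}

\begin{corollary}\label{cor:comp}
Suppose that~\eqref{eq:unit} holds and that non-negative $\bar F,A_i,B_i$
satisfy~\eqref{eq:B} and~\eqref{eq:A}. If the expression inside the modulus
in~\eqref{eq:G} is non-negative for all $n$ and all $E$ within bounds, then
$\FF\leq\bar\pi\bar F$. If it is always non-positive, then
$\FF\geq\bar\pi\bar F$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:step} now gives admissibility of $F+Ph$ together
with the right half, respectively the left half, of~\eqref{eq:step} for $G=0$.
The proof of Theorem~\ref{th:main} uses only the right half, and that of
Corollary~\ref{cor:lower} only the left half.
\end{proof}

\subsection{Arbitrary perturbations}

For $u\in N_{k(n)}$ consider the path $n\to n+u_1e_1\to n+u$, which stays in
$S$. Given $E$, let $E_u(n)$ be the sum along this path in which a step from
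$x$ to $x+e_j$ contributes $E_j(x)$ and the reverse step contributes $-E_j(x)$.

\begin{corollary}\label{cor:arb}
Replace the sum in~\eqref{eq:G} by $\sum_{u\in N_k}q_{k,u}E_u(n)$. Then
Theorem~\ref{th:main} and Corollaries~\ref{cor:lower} and~\ref{cor:comp} hold
without~\eqref{eq:unit}.
\end{corollary}

\begin{proof}
If $E_j=\nabla_jh$ for $j=1,2$, then $E_u(n)=h(n+u)-h(n)$, so the new sum
equals $\bar Ph(n)-Ph(n)$. This identity was the only use of~\eqref{eq:unit}.
\end{proof}

In~\cite[Problem~5]{GBO} each $E_u(n)$ is given its own interval, obtained by
adding the bounds along the same path. Imposing the constraint for all values
in those intervals is at least as restrictive as the constraint above. Hence
Corollary~\ref{cor:arb} contains~\cite[Theorem~6]{GBO}.

\section{Discussion}\label{sec:disc}

The validity of the linear programming bound comes down to the incompatibility
of~\eqref{eq:sublinear} with linear growth in~\eqref{eq:growth}. All test
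functions are bounded, and the distributions enter only through
\eqref{eq:stat}, which is why no recurrence or moment conditions appear. The
quarter-plane enters only through Lemma~\ref{lem:step} and the existence of a
path between any two states.

The argument does not change the numerical value of the bounds, and it does not
settle when the program is feasible; see~\cite{BG19} for results on the
existence of bounds on the bias terms. It also uses that both $A_i$ and $B_i$
are finite. The situation in which only the sign of the bias terms is known,
mentioned in~\cite[Section~5.1]{GBO}, lies outside Problem~\ref{pr:main} and is
not covered here.

\end{document}
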